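# Tight Iteration Bounds for Monotone DR-Submodular Maximization with Bernoulli-Sampled Gradient Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much random coordinate sampling can save when a monotone DR-submodular function of $n$ variables is maximized over a down-closed convex set, with no bound on its smoothness constant. In each iteration, the algorithm chooses a feasible point. It then receives the exact $i$th partial derivative with probability $p_i$, independently for each $i$, and receives no function values. Let $p_1\le\dots\le p_n$, and let $\ell(m)=\ln m/\ln\ln m$ (constant for $m\le16$). For every fixed ratio in $(1/2,1-1/e)$, the optimal number of iterations is $\Theta(\max_m\ell(m)/p_m)$. Whatever the probabilities, any fixed positive ratio costs at least $(1-o(1))n\ell(n)$ partial derivatives in expectation, whereas $O(n)$ adaptively chosen ones give $1-1/e-\epsilon$. With equal probabilities $p$ and $T$ iterations, constant-factor approximation has a sharp threshold at $pT=\ell(n)$. If $pT$ is constant and $T\ge\sqrt{\ln n}$, the optimal ratio is $\exp(-\Theta(\sqrt{\ln n\ln\ln n}))$.

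## 1. Introduction

Continuous functions with diminishing returns (DR) appear in resource allocation, in machine learning, and as relaxations of submodular set functions. For monotone objectives and full gradients, the attainable ratios are well understood. Projected gradient ascent achieves $1/2$ [1]. Continuous greedy and boosted gradient methods achieve $1-1/e$ [2–4], and exceeding this ratio by a constant takes exponentially many queries [5].

In high dimension, it is natural to read only a random part of the gradient, as in convex optimization [6]. Li et al. [7] brought this idea to submodular maximization. Their method reads coordinate $i$ with probability $p_i$, independently of the current point. They state a guarantee of $(p_{\min}/2)F^*-\epsilon$, with an iteration bound that depends on the smoothness constant. Their constraint is a product of intervals, on which a monotone function is maximized at the top corner without any query. We therefore keep their sampling rule and allow any down-closed convex constraint. We ask how many iterations the best algorithm with this rule needs for a purely multiplicative guarantee.

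Known results might suggest that the cost of a constant number of gradients is enough. For multilinear extensions over a partition matroid, Ganz Rozenman et al. [8] reach $1-1/e-\epsilon$ with $O(n\ln(1/\epsilon))$ expected evaluations, using uniformly random blocks. The closest lower bounds concern parallel rounds for set functions. Balkanski and Singer [9] showed that a constant ratio needs $\Omega(\ln n/\ln\ln n)$ rounds, and stronger bounds hold near $1-1/e$ [10]. Such bounds do not force superlinear work: under a cardinality constraint, $O(\ln n)$ rounds and $O(n)$ expected queries suffice together [11].

We show that random sampling does force superlinear work for general DR-submodular functions. Unless stated otherwise, queries are feasible, the sample is drawn after the query, the feedback consists only of exact partial derivatives, and the smoothness constant is unrestricted. Our contributions are as follows.

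(i) We prove that any fixed positive ratio needs at least $(1-o(1))n\ln n/\ln\ln n$ sampled partial derivatives in expectation, for every choice of probabilities. Adaptive selection of coordinates needs only $O(n)$. For equal probabilities $p$, we also prove a lower bound that allows infeasible queries and limited side information. It has $pn$ in place of $n$ inside the logarithms.

(ii) We determine the iteration complexity, up to constants, for every probability vector and every fixed ratio in $(1/2,1-1/e)$. Positive probabilities need not reduce the ratio at all. They determine the number of iterations, which depends on the whole vector and not only on $p_{\min}$.

(iii) For equal probabilities, we locate the threshold for constant-factor approximation, including its leading constant. We also determine the best ratio, up to a constant in the exponent, when the work of $O(1)$ gradients is spread over at least $\sqrt{\ln n}$ iterations.

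Several ideas are borrowed. Our hard functions are smoothed censored-allocation objectives [12]. Their heavy-tailed parameters play the role of the layers in [9], and truncation to disable large queries also appears there. Our algorithms are variants of continuous greedy. From Ene, Nguyen, and Vladu [13] we take phases, multiplicative growth, and gradients evaluated above the future iterate. Cached marginal values are used for set functions in [14].

Section 2 fixes notation, and Section 3 gives the model and an algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Mathematical Background

Let $\mathcal X=[0,1]^n$. Vector inequalities and the maximum $\vee$ are coordinatewise. A continuously differentiable function $F:\mathcal X\to\mathbb R_+$ is *monotone and DR-submodular* if

$$\nabla F(\mathbf x)\ge\nabla F(\mathbf y)\ge\mathbf 0\qquad\text{whenever }\mathbf x\le\mathbf y.\tag{1}$$

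It is $\beta$-*smooth* if $\nabla F$ is $\beta$-Lipschitz. A set $\mathcal K\subseteq\mathcal X$ is *down-closed* if $\mathbf 0\le\mathbf x\le\mathbf y\in\mathcal K$ implies $\mathbf x\in\mathcal K$. The *simplex* is $\{\mathbf x\ge\mathbf 0:\|\mathbf x\|_1\le1\}$.

We write $s_+=\max\{s,0\}$, and $\mathrm{Bin}(T,p)$ denotes a binomial variable. Put $\ell(m)=\ln m/\ln\ln m$ for $m\ge16$ and $\ell(m)=\ell(16)$ otherwise. This function is nondecreasing.

## 3. Problem Formulation and Algorithm Design

The goal is to approximate $F^*=\max_{\mathbf x\in\mathcal K}F(\mathbf x)$, where $n\ge2$. An algorithm knows $\mathcal K$, the horizon $T$, and the vector $\mathbf p$, indexed so that $0<p_1\le\dots\le p_n\le1$. It queries $\mathbf x(0),\dots,\mathbf x(T-1)$ and outputs $\mathbf x(T)$. Its memory, computation, and private randomness are unrestricted.

*Assumption 1.* After $\mathbf x(t)$ is chosen, Bernoulli variables $q_i(t)$ with means $p_i$ are drawn, independently of one another and of the past. We call $Q(t)=\operatorname{diag}(q_1(t),\dots,q_n(t))$ the *mask* and say that $i$ is *observed* if $q_i(t)=1$.

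*Assumption 2.* The function $F$ is monotone and DR-submodular. The set $\mathcal K\subseteq\mathcal X$ is nonempty, compact, convex, and down-closed.

*Assumption 3.* All queries and the output lie in $\mathcal K$. The feedback in iteration $t$ consists of $Q(t)$ and $Q(t)\nabla F(\mathbf x(t))$.

This is the noiseless case of the oracle in [7]. Our lower bounds therefore also apply to models that permit noise or weakly DR-submodular objectives.

We now describe one *phase* of the algorithm that matches these bounds. Let $u_i=\max_{\mathbf x\in\mathcal K}x_i$, and ignore coordinates with $u_i=0$. A phase receives $\sigma\in(0,1]$ and a base point $\mathbf w\in(1-\sigma)\mathcal K$. It works with

$$G(\mathbf x)=F(\mathbf w+\sigma\mathbf x)-F(\mathbf w),\qquad\mathbf x\in\mathcal K.$$

A query to $G$ is implemented by one feasible query to $F$.

The parameters are a length $N$, a step $\alpha>0$, and numbers $\omega_i>0$, $\nu_i>0$, and $h_i\in(0,1/2]$. The coordinates are partitioned into classes on which $\nu_i$ and $h_i$ are constant. Writing $\nu_C$ for the value on class $C$, we require

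$$\sum_i\omega_i\le1,\qquad\alpha N+\sum_C\nu_C\le1.\tag{2}$$

Start from $\mathbf z(0)=\mathbf g(-1)=\mathbf b(-1)=\mathbf 0$ and $y_i(0)=\omega_iu_i$. For $t=0,\dots,N-1$, query $G$ at the point with coordinates $x_i(t)=z_i(t)+\nu_iy_i(t)$, and set

$$(g_i(t),b_i(t))=\begin{cases}\big(\partial_iG(\mathbf x(t)),\ \nu_iy_i(t)\big),&q_i(t)=1,\\ \big(g_i(t-1),\ (1-h_i)b_i(t-1)\big),&q_i(t)=0,\end{cases}\tag{3}$$

$$\mathbf v(t)\in\arg\max\{\langle\mathbf g(t),\mathbf v\rangle:\ \mathbf v\in\mathcal K,\ \alpha v_i\le h_ib_i(t)\text{ for all }i\},\tag{4}$$

$$\mathbf z(t+1)=\mathbf z(t)+\alpha\mathbf v(t),\qquad y_i(t+1)=(1-h_i)y_i(t)+h_iv_i(t).\tag{5}$$

Thus each observation grants its coordinate an allowance $b_i$, which limits its movement until the next observation.

Put $A=\sigma\alpha N$. With probability $1/(1+A)$, the phase returns $\mathbf w^+=\mathbf w+\sigma\mathbf z(N)$. Otherwise it returns $\mathbf w^+=\mathbf w+\sigma\mathbf x(t)$ for a uniformly random $t\in\{0,\dots,N-1\}$.

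By induction, the restriction of $\mathbf y(t)$ to any class, padded with zeros, lies in $\mathcal K$. Hence $y_i(t)\le u_i$, and (2) gives $\mathbf x(t),\mathbf z(N)\in\mathcal K$.

## 4. Main Results

*Definition 4.* Under Assumptions 1–3, let $\rho(\mathbf p,T)$ be the supremum of the numbers $\rho_0\le1$ for which some algorithm guarantees $\mathbb E F(\mathbf x(T))\ge\rho_0F^*$ on every instance. Let $T^*(\mathbf p,\rho_0)$ be the least $T$ with $\rho(\mathbf p,T)\ge\rho_0$.

**Theorem 5.** *Let Assumptions 1–3 hold. For all integers $3\le m\le n$ and $j\ge1$,*

$$\rho(\mathbf p,T)\le2\,\mathbb P\big(\mathrm{Bin}(T,p_m)\ge j\big)+7\sqrt{\frac{(p_mT+1)\ln m}{j\,(m^{1/j}-1)}}.\tag{6}$$

*This holds already for smooth separable concave functions on the simplex. Consequently, for all $\rho_0,\eta\in(0,1)$ there is $m_0=m_0(\rho_0,\eta)$ such that $\rho(\mathbf p,T)\ge\rho_0$ implies*

$$p_mT\ge(1-\eta)\ell(m)\qquad\text{for all }m_0\le m\le n.\tag{7}$$

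*In particular, for fixed $\rho_0$, the expected number of observed partial derivatives is $T\sum_ip_i\ge(1-o(1))\,n\ell(n)$.*

The smoothness constants of the hard functions grow with $m$, so the theorem is consistent with dimension-free rates that depend on $\beta$. The next result shows that conditions of the form (7) are also sufficient.

**Theorem 6.** *Let Assumptions 1–3 hold, and put*

$$H(\mathbf p)=\max_{1\le m\le n}\frac{\ell(m)}{p_m}.$$

*For $\epsilon\in(0,1/2)$, a sequence of phases (3)–(5) attains the ratio $1-1/e-\epsilon$ in $O(\epsilon^{-4}\ln(1/\epsilon)H(\mathbf p))$ iterations. Moreover, for every fixed $\rho_0\in(1/2,1-1/e)$,*

$$T^*(\mathbf p,\rho_0)=\Theta(H(\mathbf p)),$$

*with constants depending only on $\rho_0$.*

For example, let $p\le1/\ell(n)$. If one coordinate has probability $p$ and the others have probability 1, the complexity is $\Theta(1/p)$. If all have probability $p$, it is $\Theta(\ell(n)/p)$. For equal probabilities we can say more.

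**Theorem 7.** *Let Assumptions 1–3 hold, with all probabilities equal to an arbitrary $p=p(n)$, and let $n\to\infty$.*

*(a) If $pT\le\kappa\ell(n)$ for a fixed $\kappa\in(0,1)$, then $\rho(\mathbf p,T)\to0$.*

*(b) If $pT\ge\kappa\ell(n)$ for a fixed $\kappa>1$, then*

$$\liminf\rho(\mathbf p,T)\ge\frac12\left(1-\frac{1+\ln\kappa}{\kappa}\right)>0.$$

*(c) If $pT=c$ for a fixed $c>0$ and $T\ge\sqrt{\ln n}$, then*

$$\rho(\mathbf p,T)=\exp\left(-\Theta\big(\sqrt{\ln n\ln\ln n}\big)\right).$$

By (a) and (b), the work at which constant ratios become possible is, to leading order, the same for every $p$. Below that threshold, sampling can help considerably. For integer $c$, inequality (6) with $j=c+1$ limits $c$ full gradients to a ratio of $O(n^{-1/(2c+2)}\sqrt{\ln n})$. By (c), the same expected work in small random blocks gives $n^{-o(1)}$.

A lower bound survives when Assumption 3 is relaxed.

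**Theorem 8.** *Let Assumptions 1 and 2 hold, with all probabilities equal to $p$, and let $\bar n=pn\to\infty$. Allow queries anywhere in $\mathcal X$, with the output still in $\mathcal K$. In addition to the mask and masked gradient, let each query return $B\le\bar n^{o(1)}$ bits, given by any measurable function of $F$ and the query. If $pT\le(1-\eta)\ell(\bar n)$ for a fixed $\eta\in(0,1)$, then the best worst-case ratio tends to zero.*

The extra bits could encode a rounded function value. For $p=n^{-o(1)}$, the threshold of Theorem 7 is therefore unchanged in this stronger model. Letting the algorithm choose the coordinates does change the answer.

**Proposition 9.** *Let Assumption 2 hold, and let $\epsilon\in(0,1/2)$. A deterministic algorithm attains the ratio $1-1/e-\epsilon$ from $O(n\epsilon^{-2}\ln(1/\epsilon))$ adaptively chosen exact partial derivatives at feasible points.*

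## 5. Performance Analysis

We begin with the hard functions. For $\lambda\in(0,1]$, define

$$f_\lambda(s)=\int_0^s\min\{1,(2-r/\lambda)_+\}\,dr.$$

This function is nondecreasing, concave, and $(1/\lambda)$-smooth. It has slope 1 on $[0,\lambda]$, and $f_\lambda(s)\le\min\{s,3\lambda/2\}$.

Fix a real $m\ge3$ and $\theta\in(0,1)$, and draw independent uniform variables $U_i\in(0,1]$. Call $i$ *good* if $U_i\le1/m$, and let $I$ be the set of good coordinates. Put $\Lambda_i=1$ for $i\in I$ and $\Lambda_i=\theta/(mU_i)$ otherwise. Then

$$\mathbb P(\Lambda_i\ge a)\ge\frac{\theta}{ma}\quad\Big(\frac\theta m\le a\le1\Big),\qquad\mathbb E[\Lambda_i\mathbf 1_{i\notin I}]=\frac{\theta\ln m}{m}.\tag{8}$$

We use a *strengthened oracle*. When $i$ is observed, it reports whether $\Lambda_i\ge x_i(t)$, and it discloses $\Lambda_i$ if the answer is no. This determines $f'_{\Lambda_i}(x_i(t))$. Define

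$$a_i(t)=\max\big(\{\theta/m\}\cup\{x_i(s):s<t,\ q_i(s)=1\}\big),\qquad r_i(t)=\frac{x_i(t)}{a_i(t)}.$$

An observation multiplies $a_i$ by $\max\{1,r_i\}$. With the convention $q_i(T)=1$, which does not count as an observation, we obtain

$$x_i(T)\le\frac\theta m\prod_{t=0}^T\big(1+r_i(t)\big)^{q_i(t)}.\tag{9}$$

**Lemma 10.** *Suppose that an algorithm uses only the strengthened oracle, and that its queries and output lie in $\mathcal X$ and have $\ell_1$-norm at most $M$. Then, for $0\le t\le T$ and $\chi\ge0$,*

$$\mathbb E\sum_{i\in I}r_i(t)\le\frac M\theta,\qquad\mathbb E\prod_{i\in I}\big(1+\chi r_i(t)\big)\le e^{\chi M/\theta}.$$

*Proof.* Fix the private randomness and all masks, and condition on the answers before time $t$. Each query is determined by earlier answers, and each answer concerns one coordinate. By induction, the $\Lambda_i$ remain independent, and each is either disclosed or has its prior law conditioned on $\Lambda_i\ge a_i(t)$.

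A disclosed coordinate is not good. By (8), any other coordinate is good with conditional probability at most $a_i(t)/\theta$. The conditional expectations of the sum and the product are therefore at most $\sum_ix_i(t)/\theta$ and $\prod_i(1+\chi x_i(t)/\theta)$, respectively. □

*Proof of Theorem 5.* Put $R=m^{1/j}-1$, and let $\Delta$ be the square root in (6). We may assume $\Delta<1$. Take $\theta=\Delta/\ln m$, let $\mathcal K$ be the simplex, and let

$$F(\mathbf x)=\sum_{i=1}^mf_{\Lambda_i}(x_i).$$

Here $\mathbb E|I|=1$ and $\mathbb EF^*\ge\mathbb P(I\ne\emptyset)\ge1/2$.

Put $S_i=\sum_{t=0}^Tq_i(t)r_i(t)$. For $t<T$, the variable $q_i(t)$ is independent of $(I,r_i(t))$ and has mean at most $p_m$. Lemma 10 gives

$$\mathbb E\sum_{i\in I}S_i\le\frac{p_mT+1}{\theta}.\tag{10}$$

Suppose that $i$ is observed fewer than $j$ times and that $S_i\le jR$. Then (9) has at most $j$ nontrivial factors, so the arithmetic–geometric mean inequality gives $x_i(T)\le(\theta/m)(1+R)^j=\theta$. For every other good coordinate, use $x_i(T)\le1$.

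The observation counts are independent of $I$. Hence (8), (10), and Markov's inequality yield

$$\begin{aligned}\mathbb EF(\mathbf x(T))&\le\frac32\theta\ln m+\theta+\mathbb P\big(\mathrm{Bin}(T,p_m)\ge j\big)+\frac{p_mT+1}{\theta jR}\\&\le\mathbb P\big(\mathrm{Bin}(T,p_m)\ge j\big)+\frac72\Delta.\end{aligned}$$

An algorithm with ratio $\rho_0$ has $\mathbb EF(\mathbf x(T))\ge\rho_0/2$ on this random instance. This proves (6).

Now suppose that $p_mT\le(1-\eta)\ell(m)$, and take $j=\lfloor(1-\eta/2)\ell(m)\rfloor$. For large $m$, we have $p_mT+1\le j$ and $m^{1/j}\ge(\ln m)^{1+\eta/2}$. The second term in (6) is thus $O((\ln m)^{-\eta/4})$. The first is $O(1/(\eta^2\ell(m)))$ by Chebyshev's inequality. Both tend to zero uniformly in $\mathbf p$ and $T$, which proves (7).

The last claim follows by summing (7), using $\sum_{m\le n}\ell(m)\sim n\ell(n)$, and letting $\eta\to0$. □

The upper bounds need three lemmas. Fix a maximizer $\mathbf o\in\mathcal K$ and a base point $\mathbf w$.

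**Lemma 11.** *(a) There are numbers $\phi_i\ge0$ with $\sum_i\phi_i\ge F^*-F(\mathbf w)$ such that every $\mathbf x\in\mathcal X$ with $\mathbf x\ge\mathbf w$ satisfies*

$$\sum_i\big(\phi_i-o_i\partial_iF(\mathbf x)\big)_+\le F(\mathbf x)-F(\mathbf w).$$

*(b) Suppose that $\mathbf d(s)\ge\mathbf 0$ and $\sum_{s'\le s}\mathbf d(s')\le\mathbf x(s)\in\mathcal K$ for $0\le s<N$. Then*

$$G\Big(\sum_s\mathbf d(s)\Big)\ge\sum_s\langle\nabla G(\mathbf x(s)),\mathbf d(s)\rangle.$$

*Proof.* (a) Let $\mathbf o^i=(o_1,\dots,o_i,0,\dots,0)$ and $\phi_i(\mathbf x)=F(\mathbf x\vee\mathbf o^i)-F(\mathbf x\vee\mathbf o^{i-1})$. This is zero if $x_i\ge o_i$. Otherwise it is an integral of $\partial_iF$ over $[x_i,o_i]$, taken at points above $\mathbf x$. By (1), $\phi_i(\mathbf x)$ is nonincreasing in $\mathbf x$ and lies in $[0,o_i\partial_iF(\mathbf x)]$. Also, $\sum_i\phi_i(\mathbf x)=F(\mathbf x\vee\mathbf o)-F(\mathbf x)$.

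Take $\phi_i=\phi_i(\mathbf w)$. Then $\sum_i\phi_i\ge F^*-F(\mathbf w)$, and the sum to be bounded is at most

$$\sum_i\big(\phi_i(\mathbf w)-\phi_i(\mathbf x)\big)=F(\mathbf x)-F(\mathbf w)+F(\mathbf w\vee\mathbf o)-F(\mathbf x\vee\mathbf o)\le F(\mathbf x)-F(\mathbf w).$$

(b) Add the vectors $\mathbf d(s)$ in order. The $s$th segment lies below $\mathbf x(s)$, so the gradient along it is at least $\nabla G(\mathbf x(s))$. □

Call $i$ *saturated* at time $t$ if $\alpha v_i(t)=h_ib_i(t)$. Let $N_i$ be the number of times in the phase at which $i$ is not saturated. Let $\tau_i(t)$ be the last time $s\le t$ in the phase at which $i$ is observed. Before its first observation, a coordinate has $b_i=v_i=0$ and is saturated.

**Lemma 12.** *Under (2), a phase satisfies*

$$\mathbb EF(\mathbf w^+)-F(\mathbf w)\ge\frac{A}{1+A}\Big(\min_i\frac{\mathbb EN_i}{N}\Big)\big(F^*-F(\mathbf w)\big).$$

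*Proof.* Charge each increment $\alpha v_i(t)$ to time $\tau_i(t)$, and let $\mathbf d(s)$ be the vector charged to $s$. Relations (3) and (5) give $b_i(s)\le\nu_iy_i(s)$ for every $s$. The allowance decays geometrically until the next observation, so

$$\sum_{s'\le s}d_i(s')\le z_i(s)+\sum_{l\ge0}h_i(1-h_i)^lb_i(s)\le x_i(s).$$

Lemma 11(b) now gives

$$G(\mathbf z(N))\ge\alpha\sum_t\langle\mathbf g(t),\mathbf v(t)\rangle.\tag{11}$$

Let $V(t)$ be the set of unsaturated coordinates, and let $\mathbf o_{V(t)}\in\mathcal K$ agree with $\mathbf o$ on $V(t)$ and vanish elsewhere. A small move from $\mathbf v(t)$ toward $\mathbf o_{V(t)}$ is feasible in (4). Writing $D_i(s)=(\phi_i-o_i\partial_iF(\mathbf w+\sigma\mathbf x(s)))_+$, we get

$$\langle\mathbf g(t),\mathbf v(t)\rangle\ge\sum_{i\in V(t)}g_i(t)o_i\ge\sigma\sum_{i\in V(t)}\big(\phi_i-D_i(\tau_i(t))\big).\tag{12}$$

The event $\tau_i(t)=s$ has probability $p_i(1-p_i)^{t-s}$ and is independent of $\mathbf x(s)$. For fixed $s$, these probabilities sum over $t$ to at most 1. By Lemma 11(a),

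$$\mathbb E\sum_t\sum_{i\in V(t)}D_i(\tau_i(t))\le\sum_s\mathbb E\sum_iD_i(s)\le\sum_s\mathbb EG(\mathbf x(s)).\tag{13}$$

Combining (11)–(13) gives

$$\mathbb EG(\mathbf z(N))+\frac AN\sum_s\mathbb EG(\mathbf x(s))\ge A\sum_i\phi_i\frac{\mathbb EN_i}{N}.$$

The left side equals $(1+A)(\mathbb EF(\mathbf w^+)-F(\mathbf w))$, and $\sum_i\phi_i\ge F^*-F(\mathbf w)$. □

**Lemma 13.** *Fix $i$ and an integer $1\le L\le N$. Call $t$ fresh if $\tau_i(t)$ exists and exceeds $t-L$. In every run, the number of fresh times at which $i$ is saturated is at most*

$$E_i:=L\,\frac{\ln(1/\omega_i)+2h_iN}{\ln(1+\nu_ih_i^2L/\alpha)}.$$

*Consequently,*

$$\frac{\mathbb EN_i}{N}\ge1-(1-p_i)^L-\frac LN-\frac{E_i}{N}.\tag{14}$$

*Proof.* Put $\Gamma=\nu_ih_i^2/\alpha$ and $Y(t)=y_i(t)(1-h_i)^{-t}$. The sequence $Y$ is nondecreasing, and $Y(N)/Y(0)\le e^{2h_iN}/\omega_i$. If $i$ is saturated at $t$ and $\tau_i(t)=\tau$, then

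$$Y(t+1)-Y(t)=\frac{\Gamma y_i(\tau)(1-h_i)^{t-\tau}}{(1-h_i)^{t+1}}\ge\Gamma Y(\tau).$$

Suppose that $d$ fresh saturated times have $\tau_i(t)=\tau$. Then $d\le L$. Between $\tau$ and the next observation, or the end of the phase, $Y$ grows by a factor of at least $1+\Gamma d\ge(1+\Gamma L)^{d/L}$. Multiplying over all observations proves the first claim.

Each $t\ge L-1$ is fresh with probability $1-(1-p_i)^L$, which gives (14). □

*Proof of Theorem 6.* Let $J=\lceil6/\epsilon\rceil$ and $\xi=1/J$. Assign $i$ to class $k(i)$, the least integer $k\ge0$ with $\ln(2i^2)\le(k+1)2^k$. If $k=k(i)\ge1$, minimality gives $k2^{k-1}<\ln(2i^2)$. Hence $2^{k(i)}\le C_0\ell(i)$ for an absolute constant $C_0$.

Let $N$ be the least multiple of $16J^32^{k(n)}$ that is at least $16C_0J^3(\ln J)H(\mathbf p)$. Since $H(\mathbf p)\ge\ell(n)$, we have $N=O(J^3(\ln J)H(\mathbf p))$. For $i$ in class $k$, take

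$$\alpha=\frac{1-\xi}{N},\qquad\omega_i=\frac1{2i^2},\qquad\nu_i=\frac{\xi\,2^{-k/2}}4,\qquad L=\frac{N}{16J^32^k},\qquad h_i=\frac\xi L.$$

Then (2) holds, $L$ is a positive integer, and $p_iL\ge\ln J$. Furthermore, $\nu_ih_i^2L/\alpha\ge4\cdot2^{k/2}$, so the denominator of $E_i$ is at least $1+k/3$. By (14),

$$1-\frac{\mathbb EN_i}{N}\le\xi+\frac{\xi^3}{16}+\frac{3\xi^3}{16}+2\xi\le4\xi.$$

Run $J$ phases with $\sigma=\xi$, starting at $\mathbf w=\mathbf 0$ and using each output as the next base point. After $l$ phases, $\mathbf w\in l\xi\mathcal K$, so every phase is admissible. Since $A=\xi(1-\xi)$, Lemma 12 shows that each phase multiplies the expected gap to $F^*$ by at most $1-\xi(1-6\xi)$. The final expected gap is at most

$$e^{-1+6\xi}F^*\le(1/e+\epsilon)F^*.\tag{15}$$

This proves the upper bound.

For the lower bound, suppose that $\rho(\mathbf p,T)\ge\rho_0>1/2$. By (7) with $\eta=1/2$, we have $\ell(m)/p_m\le2T$ for $m\ge m_0$.

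For smaller $m$, consider the objectives $x_2$ and $Mx_1+x_2$ on the simplex, with $M\ge1$. The two runs coincide unless coordinate 1 is observed, which has probability at most $p_1T$. The two expected ratios therefore sum to at most $1+1/M+2p_1T$. Letting $M\to\infty$ gives $p_1T\ge\rho_0-1/2$. Thus $\ell(m)/p_m\le\ell(m_0)T/(\rho_0-1/2)$ for $m<m_0$, and $H(\mathbf p)=O(T)$. □

*Proof of Theorem 7.* Part (a) follows from (7). For the algorithms in (b) and (c), use one phase and one class, with $\mathbf w=\mathbf 0$, $\sigma=1$, $N=T$, and $\omega_i=1/n$.

(b) If $L$ is Poisson with mean $(\ln\kappa)/p$, then $(1-p)^L+pL/\kappa$ has mean $(1+\ln\kappa)/\kappa$. Hence some integer $L\ge0$ satisfies

$$(1-p)^L+\frac{pL}\kappa\le\frac{1+\ln\kappa}\kappa<1.\tag{16}$$

Necessarily $L\ge1$ and $pL\le\kappa$, so $T/L\ge\ell(n)$.

Put $\xi=1/\ln\ln n$, $\nu_i=\xi$, $h_i=\xi/L$, and $\alpha=(1-\xi)/T$. Then $\nu_ih_i^2L/\alpha\ge\xi^3\ell(n)=(\ln n)^{1-o(1)}$. Therefore

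$$\frac{E_i}T\le(1+o(1))\frac{L\,\ell(n)}T+o(1)\le\frac{pL}\kappa+o(1).$$

Since $A\to1$, the claim follows from (14), (16), and Lemma 12.

(c) Let $j=\lceil\sqrt{\ell(n)}\rceil$. Both $j\ln j$ and $(\ln n)/j$ are $\Theta(\sqrt{\ln n\ln\ln n})$. The upper bound on $\rho$ follows from (6) with $m=n$, because $\mathbb P(\mathrm{Bin}(T,p)\ge j)\le c^j/j!$.

For the converse, note that $T\ge2j$ for large $n$. Put $L=\lfloor T/(2j)\rfloor\ge T/(4j)$, $\nu_i=1/2$, and $h_i=1/T$. Choose $\alpha$ so that $\nu_ih_i^2L/\alpha=(e^2n)^{2/j}$. Then

$$E_i\le\frac{jL}2,\qquad\frac{(e^2n)^{-2/j}}{8j}\le A=\alpha T\le\frac12,$$

so (2) holds.

Split the first $2jL$ times into consecutive blocks of length $L$. For large $n$, coordinate $i$ is observed in all $j$ odd-numbered blocks with probability at least $(pL/2)^j\ge(c/(8j))^j$. On this event it has at least $jL$ fresh times, so $N_i\ge jL/2\ge T/8$. Lemma 12 gives

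$$\rho(\mathbf p,T)\ge\frac A{16}\Big(\frac c{8j}\Big)^j=\exp\left(-O\big(\sqrt{\ln n\ln\ln n}\big)\right).\qquad\square$$

*Proof of Theorem 8.* We may assume $T\ge1$. Put $k=(B+1)T$ and $m=n/k$. Then

$$m\ge\frac{\bar n}{(B+1)\ell(\bar n)}=\bar n^{1-o(1)},$$

so $m\to\infty$ and $pT\le(1-\eta+o(1))\ell(m)$.

Let $\xi=1/\ln\ln m$ and $\theta=\xi/\ln m$. Draw $\Lambda_1,\dots,\Lambda_n$ as above, so that $\mathbb E|I|=k$. Independently draw $\zeta$ uniformly from $[1,2]$, and put $\delta=\xi2^{-k}/T$. Let $\Psi(0)=0$, where $\Psi'$ equals 1 on $[0,\zeta]$, equals 0 beyond $\zeta+\delta$, and is linear in between. Define

$$\mathcal K=\{\mathbf x\in\mathcal X:\|\mathbf x\|_1\le k\},\qquad W(\mathbf x)=\frac1k\sum_{i=1}^n\big(f_{\Lambda_i}(x_i)+\xi x_i\big),\qquad F=\Psi\circ W.$$

Each $\partial_iF$ is a product of nonnegative nonincreasing functions, so (1) holds. Also, $\min\{W,1\}\le F\le\min\{W,3\}$. Since $|I|$ has mean $k$ and variance at most $k$,

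$$\mathbb EF^*\ge\frac{\mathbb E\min\{|I|,k\}}k=1-\frac{\mathbb E\big||I|-k\big|}{2k}\ge\frac12.\tag{17}$$

For each string $\mathbf s\in\{0,1\}^k$, define a simulation of the algorithm with the same masks and private randomness. In each iteration, the simulation reads one flag and the $B$ extra bits from $\mathbf s$.

- If the flag is 1, or the requested point has $\ell_1$-norm above $2k/\xi$, it sends $\mathbf 0$ to the strengthened oracle and gives the algorithm a zero masked gradient.
- Otherwise, it sends the requested point and gives the algorithm the masked gradient of $W$.

On impossible answer sequences, extend the algorithm arbitrarily, keeping its output in $\mathcal K$. Each simulation is independent of $\zeta$ and satisfies Lemma 10 with $M=2k/\xi$.

In the *reference run*, the bits are chosen online. The extra bits are the true ones, and the flag is 1 exactly when $W>\zeta$ at the requested point. This run always coincides with one of the simulations.

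The simulations request at most $T2^k$ points in total, and none of these points depends on $\zeta$. With probability at least $1-\xi$, none has $W\in(\zeta,\zeta+\delta)$. On that event the reference run is the true run, because $W(\mathbf x)\le\zeta$ implies $\|\mathbf x\|_1\le2k/\xi$.

Put $\chi=\theta\xi/2$. In each simulation, Lemma 10 bounds the expectation of $\prod_{i\in I}(1+\chi r_i(t))$ by $e^k$. Summing over $\mathbf s$ bounds it by $(2e)^k$ in the reference run. For that run, Jensen's inequality gives

$$\mathbb E\sum_{i\in I}\ln(1+\chi r_i(t))\le2k.$$

Its masks are still independent of the instance and the past. Hence $Z_i=\sum_{t=0}^Tq_i(t)\ln(1+\chi r_i(t))$ satisfies

$$\mathbb E\sum_{i\in I}Z_i\le2k(pT+1).$$

Take $j=\lfloor(1-\eta/2)\ell(m)\rfloor$. Since $\ln(1/\chi)\sim\ln\ln m$, we have $\chi^{-j}\le m^{1-\eta/4}$ for large $m$. Suppose that $i$ is observed fewer than $j$ times and that $Z_i\le(\eta/4)\ln m$. Using $1+r\le(1+\chi r)/\chi$ in (9) gives

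$$x_i(T)\le\frac\theta m\chi^{-j}e^{Z_i}\le\theta.$$

As in the proof of Theorem 5, the reference output therefore satisfies

$$\mathbb EW(\mathbf x(T))\le\xi+\frac32\theta\ln m+\theta+\mathbb P\big(\mathrm{Bin}(T,p)\ge j\big)+\frac{8(pT+1)}{\eta\ln m}=o(1).$$

The expected value of $F$ at the true output exceeds this by at most $3\xi$. Comparison with (17) proves the theorem. □

*Proof of Proposition 9.* Delete coordinates with $u_i=0$. Let $\bar{\mathbf y}$ maximize $\sum_i\ln y_i$ over $\mathcal K$; this is the proportionally fair point [15]. Its optimality condition is $\sum_iy_i/\bar y_i\le n$ for all $\mathbf y\in\mathcal K$.

We again use $J=\lceil6/\epsilon\rceil$ phases with $\sigma=\xi=1/J$, but change the phase. Put $N=nJ^2$ and $\alpha=(1-\xi)^3/N$. Start from $\mathbf z=\mathbf 0$, $\mathbf x=\xi\bar{\mathbf y}$, and $\mathbf g=\nabla G(\mathbf x)$, and repeat the following steps $N$ times.

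1. Add $\alpha\mathbf v$ to $\mathbf z$, where $\mathbf v$ maximizes $\langle\mathbf g,\cdot\rangle$ over $\mathcal K$.
2. Divide by $1-\xi$ every $x_i$ with $z_i>(1-\xi)x_i$. Then refresh $g_i=\partial_iG(\mathbf x)$ for those coordinates.

Return $\mathbf w+\sigma\hat{\mathbf x}$, where $\hat{\mathbf x}$ is the final value of $\mathbf x$.

Throughout, $\mathbf x\le\xi\bar{\mathbf y}+(1-\xi)^{-2}\mathbf z\in\mathcal K$. Also, $\alpha v_i\le\xi^2\bar y_i\le\xi x_i$. By induction, $\mathbf z\le(1-\xi)\mathbf x$ before Step 1 and $\mathbf z\le\mathbf x$ after it. Since $x_i$ changes only when $g_i$ is refreshed, charging each increment to the latest refresh satisfies the hypothesis of Lemma 11(b).

Moreover, $\mathbf x$ only increases, so $\mathbf g\ge\nabla G(\hat{\mathbf x})$ at all times. The two parts of Lemma 11 give

$$G(\hat{\mathbf x})\ge G(\mathbf z)\ge(1-\xi)^3\langle\nabla G(\hat{\mathbf x}),\mathbf o\rangle\ge\xi(1-\xi)^3\big(F^*-F(\mathbf w)-G(\hat{\mathbf x})\big).$$

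Thus each phase closes at least a fraction $\xi(1-6\xi)$ of the gap, and (15) applies.

Finally, by Jensen's inequality and the optimality condition for $\bar{\mathbf y}$, the number of partial derivatives in a phase is at most

$$n+J\sum_i\ln\frac{\hat x_i}{\xi\bar y_i}\le n+nJ\ln J.\qquad\square$$

## 6. Conclusion

With exact derivatives at feasible points, the sampling rule of [7] permits the ratio $1-1/e-\epsilon$ on every down-closed convex set. When smoothness is unrestricted, each fixed ratio in $(1/2,1-1/e)$ takes $\Theta(\max_m\ell(m)/p_m)$ iterations. For these ratios, no choice of probabilities reduces the worst-case order of work below that of full gradients, while adaptive selection of coordinates does.

We have not optimized the dependence on $\epsilon$, and our upper bounds do not cover noisy derivatives. The complexity for multilinear objectives, and for orders known in advance such as the cyclic order, is not determined here.
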